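# The Accuracy of the Best Sensor at the Price of the Cheapest: Minimax Regret without Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Unsupervised sensor selection seeks the best compromise between cost and accuracy, and it needs a dominance condition on the sensors. We show that when the labels come from an online learnable class, neither the compromise nor the condition is needed. A learner that never sees a label can match the true accuracy of the last sensor in a cascade while paying, asymptotically, only for the first. For every class of Littlestone dimension $d$, the minimax regret against this benchmark is, up to universal constants,

$$\min\{T,\ cT,\ \sqrt{cdT}+(cdTV)^{1/3}\}.$$

Here $T$ is the horizon, $c$ is the cost of the later sensors, and $V$ is the number of violations of dominance. The sensors are otherwise arbitrary, and their error rates do not enter the bound. Although $V$ cannot be estimated from the feedback, one policy attains the bound for all $V$ at once. We give extensions to VC classes, noisy labels and general answer sets, including a polynomial-time policy for linear models.

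## 1 Introduction

Many prediction systems have several models for the same task, ranging from a fast and crude one to a slow and accurate one. A decoder can be run for few or many iterations, and a query can go to a small or a large language model. Once such a system is deployed, nobody reports which outputs were right. The operator would like to cut costs without losing an accuracy that cannot be measured.

Anonymous (2016) formalized this as the Sensor Acquisition Problem (SAP), in which a learner looks for the best stage of a cascade. That paper shows that the best stage cannot be identified in general. It then reduces SAP to a bandit problem under the *dominance condition*: once a sensor is right, all later sensors are right. Hanawal et al. (2017) and Verma et al. (2019) relax this to weak dominance, and Verma et al. (2020) add contexts with a parametric model of disagreement. These guarantees rest on conditions that cannot be checked without labels. Their benchmark also either pays for the expensive sensors or gives up their accuracy.

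In this work we place the assumption on the labels. We assume that the label is an unknown function of the context, taken from a known class $H$, and we let the learner announce a prediction of its own. The sensors may be adversarial and need not resemble any member of $H$. The benchmark has the mistakes of the last sensor and the cost of the first. Under dominance it is at least as good as an oracle that picks the best stage in every round. The model suits sensors that process a common input. It does not cover sensors that measure something the context omits.

Our main result determines the minimax regret for every class $H$, with no logarithmic gap. It has three consequences.

- Sublinear regret is possible exactly when $H$ has finite Littlestone dimension. Dominance affects only the rate, which is $\sqrt T$ with it and $T^{2/3}$ without it.
- The only mistakes of the last sensor that affect the rate are those on which the first sensor was right.
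- The learner need not know whether dominance holds. Our policy consults the expensive sensors more often only after it has gained enough, under every labeling with few violations, to pay for doing so.

**Related work.** Matching an expert under an unknown objective, by hedging over all candidate objectives, is the idea behind apprenticeship learning (Abbeel & Ng, 2004; Syed & Schapire, 2007). The closest result to ours is that of Joshi et al. (2025). For a class of $N$ reward functions and a demonstrator with total suboptimality $L$, they obtain excess loss $O(\log N+\sqrt{L\log N})$. Dewasurendra (2026) extends this approach through metric entropy. In the batch setting, Blanc (2026) matches the true error of adversarially corrupted labels for VC classes, and Klivans et al. (2026) study efficient learners in that framework.

These works do not charge for consulting the demonstrator. Adding random queries to the bound of Joshi et al. gives our rate with $\log|H|$ in place of $d$ and $L$ in place of $V$, provided the query rate is tuned to $L$. That is of order $T^{2/3}$ whenever the last sensor has a constant error rate, even under dominance, where we obtain $\sqrt T$. Online cascade learning (Nie et al., 2024) trains cheap models to imitate an expensive one. Section 3 explains why imitation does not meet our benchmark.

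Several of our tools are borrowed. Biased votes appear in apple tasting (Helmbold et al., 2000), and random queries in label efficient prediction (Cesa-Bianchi et al., 2005). Spending accumulated gains in phases is in the spirit of Even-Dar et al. (2008). We use a ghost sample as in Alon et al. (2021), and we turn a regret bound into a martingale bound as in Rakhlin & Sridharan (2017). Our lower bounds place blocks along a shattered tree, following Ben-David et al. (2009).

**Structure of paper.** Section 2 defines the problem, and Section 3 shows what a successful policy must do. Section 4 recalls the online learning result we need. Section 5 gives the policy and the main theorem, and Section 6 gives extensions. The main proofs are in the appendices.

## 2 Sensor Replacement Problem

There are $K\ge2$ sensors with costs $c_1,\dots,c_K\ge0$. Write $c=c_2+\dots+c_K$ and assume $c>0$. The learner knows the costs, the horizon $T$, and a class $H$ of functions from a context set $\mathcal C$ to $\{0,1\}$.

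In round $t$, an adversary who knows the past fixes a context $x_t$ and outputs $\hat Y_t^1,\dots,\hat Y_t^K\in\{0,1\}$. The learner sees $x_t$ and $\hat Y^1_t$, acquires further outputs in order, and stops at a depth $I_t\ge1$. It then announces an answer $A_t\in\{0,1\}$. The label is $h(x_t)$ for some $h\in H$ and is never revealed. The regret is

$$R_T(h)=\sum_{t=1}^T\Big(\mathbf 1\{A_t\ne h(x_t)\}+\sum_{k=1}^{I_t}c_k\Big)-\sum_{t=1}^T\Big(\mathbf 1\{\hat Y^K_t\ne h(x_t)\}+c_1\Big).\tag{1}$$

We call this the Sensor Replacement Problem (SRP). If sensor $K$ makes the fewest mistakes, then (1) is at least the SAP regret against the best fixed stage. Under dominance it is at least the regret against any sequence of stages.

A round is a *violation* if the first sensor is right and the last is wrong. Their number is

$$V_T(h)=\sum_{t=1}^T\mathbf 1\{\hat Y^1_t=h(x_t)\ne\hat Y^K_t\}.\tag{2}$$

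Dominance implies $V_T(h)=0$.

Since the labels play no part in the interaction, we let the adversary name $h$ after round $T$.

**Definition 1 (Minimax regret).** *For $0\le V\le T$, let $\mathfrak R(T,V)=\inf\sup\mathbb E[R_T(h)]$. The infimum is over randomized policies. The supremum is over adversaries that always end by naming some $h\in H$ with $V_T(h)\le V$.*

Upper bounds on $\mathfrak R$ apply in particular to labels fixed in advance. We also give lower bounds for that case.

## 3 When is SRP Learnable?

Take $K=2$, $c=0.2$, and contexts uniform on $\{1,\dots,5\}$. Sensor 1 always outputs 0, and sensor 2 outputs 1 exactly on $\{1,2\}$. Let $H$ consist of $h=\mathbf 1_{\{1,2\}}$ and $h'=\mathbf 1_{\{1\}}$.

Under $h$, dominance holds and stage 2 is better by $0.2$. Under $h'$, a fifth of the rounds are violations and stage 1 is better by $0.2$. The feedback is the same in both cases, so neither the best stage nor $V_T$ can be estimated. A policy that must report an acquired output also has linear regret (1) under $h$, because on contexts 1 and 2 it either pays or errs. Yet answering 1 on those contexts and 0 elsewhere has zero regret under both labelings.

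This suggests fitting a member of $H$ to the last sensor, but that fails even under dominance. Let $H$ contain the two constants, and let the label be 1. Sensor 1 outputs 0, and sensor 2 outputs 1 with probability $0.49$, independently in each round. The best fit to sensor 2 is the constant 0. Its error rate is 1, while that of sensor 2 is $0.51$. This is the familiar factor of two for corrupted labels (see Blanc, 2026).

To see what does work, call round $t$ a *conflict* if $A_t\ne\hat Y^K_t$. Only conflicts change the learner's excess mistakes, and they do so as follows.

| Who overrules sensor 1 | Sensor 1 is right | Sensor 1 is wrong |
|---|---|---|
| Only sensor $K$ | $-1$ (a violation) | $+1$ |
| Only the learner | $+1$ | $-1$ |

Suppose the learner receives an extra credit $\varepsilon\le1$ for each violation, and believes that sensor 1 is wrong with probability $p$. If it overrules exactly when $p>1/2+\varepsilon/10$, then the expected score of *either* kind of conflict is at most $-\varepsilon/5$. Under dominance the credit is never paid, but the negative drift remains. An online learning algorithm will supply $p$, and the drift will pay for both its regret and the sensors.

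## 4 Background on Online Classification

A complete binary tree whose internal nodes are contexts is *shattered* by $H$ if every root-to-leaf path, read as a labeling of its contexts, agrees with some $h\in H$. The *Littlestone dimension* is the largest depth of such a tree (Littlestone, 1988). It is at most $\log_2|H|$.

Alon et al. (2021) prove that if the dimension is at most $d$, then for every $n$ some randomized learner has expected regret $O(\sqrt{dn})$ against $H$ on every sequence of $n$ labeled examples. We use this in the following form.

**Lemma 1 (Forecaster).** *There is a universal constant $C_0$ such that every class of Littlestone dimension at most $d$ has a deterministic forecaster with the following property. At step $i$ it sees $x_i$, outputs $q_i\in[0,1]$, and receives an affine function $g_i$ with slope in $[-3,3]$. For every such sequence, every $n$ and every $h\in H$,*

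$$\sum_{i=1}^n g_i(h(x_i))\le\sum_{i=1}^n g_i(q_i)+C_0\sqrt{dn}.$$

*Proof.* The doubling trick gives one learner with expected regret $O(\sqrt{dn})$ for all $n$. Let $3z_i$ be the slope of $g_i$. Run this learner on independent labels that equal 1 with probability $(1+z_i)/2$, and let $q_i$ be the overall probability that it predicts 1 at step $i$. Then $q_i$ is determined by $x_1,\dots,x_i$ and $z_1,\dots,z_{i-1}$. The expected regret against $h$ equals $\sum_i z_i(h(x_i)-q_i)$. Multiply by 3. ∎

## 5 Minimax Regret

Throughout, let $B=\sqrt{cdT}$.

### 5.1 The policy

Let $d\ge1$ be an integer bound on the Littlestone dimension, and let $M$ be a universal integer fixed in Appendix A. The policy runs in phases $j=0,1,\dots$ with parameters

$$\varepsilon_j=4^{-j},\qquad \eta_j=2^jd/B,\qquad n_j=16^jMd .$$

Let $J$ be the first index with $\eta_J\ge1$. Each phase $j<J$ starts a fresh forecaster and plays each round as follows.

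1. Obtain the forecast $q_t$ for $x_t$, and set $p_t=|q_t-\hat Y^1_t|$.
2. Set $A_t=1-\hat Y^1_t$ if $p_t>1/2+\varepsilon_j/10$. Otherwise set $A_t=\hat Y^1_t$.
3. With probability $\eta_j$, *audit* the round by acquiring all sensors. Leave $A_t$ unchanged.
4. If the audit reveals a conflict, give the forecaster $x_t$ and the affine function whose values at $y\in\{0,1\}$ are
$$g_t(y)=\mathbf 1\{A_t\ne y\}-\mathbf 1\{\hat Y^K_t\ne y\}-\varepsilon_j\mathbf 1\{\hat Y^1_t=y\ne\hat Y^K_t\}.\tag{3}$$
In all other rounds, leave the forecaster's state unchanged.

Phase $j$ ends after $n_j$ audited conflicts. If phase $J$ is reached, the policy acquires and reports $\hat Y^K_t$ in all remaining rounds.

### 5.2 Regret bounds

**Theorem 1.** *Let $H$ be any class with Littlestone dimension $1\le d\le\infty$. For all $c>0$, $T\ge1$ and $0\le V\le T$,*

$$\mathfrak R(T,V)=\Theta\Big(\min\big\{T,\ cT,\ \sqrt{cdT}+(cdTV)^{1/3}\big\}\Big),\tag{4}$$

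*with universal constants. A single policy attains this order for all $V$.*

The theorem follows from the next two propositions.

**Proposition 1 (SRP regret lower bound).** *$\mathfrak R(T,V)$ is at least $1/84$ times the minimum in (4). Moreover, every policy has expected regret at least $\frac14\min\{T,cT,B\}$ on some sequence of contexts, outputs and labels that is fixed in advance and satisfies dominance.*

**Proposition 2 (SRP regret upper bound).** *There is a universal $C$ such that, for $d<\infty$, the policy of Section 5.1 satisfies*

$$\mathbb E\max_{h\in H}\big[R_T(h)-\varepsilon V_T(h)\big]\le C\min\{cT,\ B/\sqrt\varepsilon\}\tag{5}$$

*against every adversary and for every $\varepsilon\in[0,1]$. Its expected spending on sensors $2,\dots,K$ is $O(B+(cdT^2)^{1/3})$.*

To get the upper bound in (4), take $\varepsilon=1$ if $V\le B$ and $\varepsilon=(B/V)^{2/3}$ otherwise. Taking $\varepsilon=0$ gives the term $cT$. Finally, always reporting sensor 1 has regret at most $T$, and always reporting sensor $K$ has regret $cT$. The better of these two handles the case $B\ge T$, including $d=\infty$. When $B<T$, the term $T$ changes (4) by at most a factor of two.

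The proof of the $(cdTV)^{1/3}$ lower bound chooses labels in response to the policy. For a suitable class this freedom is unnecessary.

**Proposition 3 (Lower bound with fixed labels).** *Let $d\ge\max\{1,5\ln T\}$ be an integer and let $B\le V\le T$. There is a class of Littlestone dimension $d$ with the following property. For every policy, some fixed $h$ and some adversary give $\mathbb E V_T(h)\le V$ and*

$$\mathbb E R_T(h)\ge\min\{cT,\ \tfrac14(cdTV)^{1/3}\}-1.$$

**Remark 1 (Labels outside the class).** Suppose the true labels differ from some $h\in H$ in at most $m$ rounds. Each such round changes $R_T-\varepsilon V_T$ by at most 3. Hence (5) holds for the true labels with an extra term $3m$, and the policy need not know $m$.

**Remark 2 (More than two labels).** For finite $H$ and any finite label set, Proposition 2 holds with $d=\max\{1,\lceil\ln|H|\rceil\}$. A violation is then a round in which $\hat Y^K_t$ differs from both $\hat Y^1_t$ and the label. Appendix A gives the changes.

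## 6 Extension to Random Contexts and Noisy Labels

With independent contexts, finite VC dimension suffices, under the usual measurability conditions. The sensors may still be adversarial.

**Corollary 1.** *Let the contexts be i.i.d., let $H$ have VC dimension $d\ge1$, and let $T\ge2$. One policy satisfies, for every fixed $h\in H$ and every $\varepsilon\in(0,1]$,*

$$\mathbb E R_T(h)\le\varepsilon\,\mathbb E V_T(h)+O\big(\sqrt{cdT\log T/\varepsilon}+d\log^2T\big).$$

Next let answers and sensor outputs lie in any finite set $\mathcal Y$, and regard $\hat Y^1_t$ as part of the context. Suppose that the expected loss of answer $a$, given the past, the context and all sensor outputs, is $f^*(x_t,a)$. Here $f^*$ is a fixed unknown member of a class $F$ of $[0,1]$-valued functions. This allows noisy labels and questions with several right answers.

Define $R_T$ as in (1), with $f^*$ in place of the mistake indicators, and let

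$$V_T=\sum_{t=1}^T\mathbf 1\{\hat Y^K_t\ne\hat Y^1_t\}\Big(f^*(x_t,\hat Y^K_t)-\min_af^*(x_t,a)\Big).$$

For noiseless binary labels this equals (2).

**Theorem 2.** *Let $\pi$ be a prior on $F$ and let $d\ge1$ satisfy $\pi\{f:\|f-f^*\|_\infty\le1/T\}\ge e^{-d}$. For all $\varepsilon,\eta\in(0,1]$, there is a policy that first fixes its answer, then audits with probability $\eta$, and satisfies*

$$\mathbb E\sum_{t=1}^T\big(f^*(x_t,A_t)-f^*(x_t,\hat Y^K_t)\big)\le\varepsilon\,\mathbb EV_T+\frac{24d}{\varepsilon\eta}.\tag{6}$$

*Consequently, for each $\varepsilon$ some policy has $\mathbb ER_T\le\varepsilon\,\mathbb EV_T+25\sqrt{cdT/\varepsilon}$.*

Unlike in Proposition 2, the policy here depends on $\varepsilon$. With $\eta=1$ and finite $F$, this is the protocol of Joshi et al. (2025). In that protocol, (6) charges for the demonstrator's suboptimality only where it departs from a baseline.

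**Corollary 2 (Linear error rate).** *Let labels be binary and let $T\ge2$. Suppose the conditional error probability of sensor 1, in the sense above, is $(1+z_t'\theta^*)/2$. Here $z_t$ is a known feature of the context, and both $z_t$ and $\theta^*$ lie in the unit ball of $\mathbb R^p$. If the conditional error probability of sensor $K$ never exceeds that of sensor 1, then a polynomial-time policy has $\mathbb ER_T=O(\sqrt{cpT\log T})$.*

The linear bandit reduction of Anonymous (2016) needs $K=2$, dominance, and a linear model for both sensors. Corollary 2 needs none of these and has a stronger benchmark. In exchange, it assumes that the later sensors carry no information about the label beyond the context.

## A Proof of Proposition 2

Choose the integer $M$ so that $\kappa:=3C_0\sqrt M+1$ satisfies $M/5\ge2\kappa$. The parameters satisfy

$$c\eta_jT=2^jB,\qquad \frac{\sqrt{dn_j}}{\eta_j}=\sqrt M\,2^jB,\qquad\frac{\varepsilon_jn_j}{\eta_j}=M2^jB.\tag{7}$$

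If $J=0$, the regret and the spending both equal $cT\le B$, and we are done. So assume $J\ge1$, which means $B<cT$.

Let $E_j$ be the event that phases $0,\dots,j-1$ are completed, and put $\rho_j=\Pr(E_j)$, so that $\rho_0=1$. For $j<J$, let $S_j$ be the set of all conflicts in phase $j$, audited or not. Define $g_t$ by (3) for every $t\in S_j$. Let $Q_t$ indicate an audit, and put $N_j=\sum_{t\in S_j}Q_t$. Whether $t\in S_j$ is decided before $Q_t$ is drawn. Hence

$$n_j\mathbf 1_{E_{j+1}}\le N_j\le n_j\mathbf 1_{E_j},\qquad \eta_j\,\mathbb E|S_j|=\mathbb EN_j\le n_j\rho_j.\tag{8}$$

**Lemma 2.** *For every $t\in S_j$, the function $g_t$ has slope in $[-3,3]$, and $g_t(q_t)\le-\varepsilon_j/5$.*

*Proof.* The map $y\mapsto e=|y-\hat Y^1_t|$ is affine on $[0,1]$ and sends $q_t$ to $p_t$.

If $A_t=\hat Y^1_t$, then $g_t=2e-1-\varepsilon_j(1-e)$ and $p_t\le1/2+\varepsilon_j/10\le3/5$. So $g_t(q_t)\le\varepsilon_j/5-2\varepsilon_j/5$.

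Otherwise $\hat Y^K_t=\hat Y^1_t$ and $g_t=1-2e$. Since $p_t>1/2+\varepsilon_j/10$, we get $g_t(q_t)<-\varepsilon_j/5$. ∎

**Lemma 3.** *For $j<J$, let $G_j=\max_h\sum_{t\in S_j}g_t(h(x_t))$. Then*

$$\mathbb EG_j\le2^jB\Big(3C_0\sqrt M\,\rho_j-\frac M5\rho_{j+1}\Big).$$

*Proof.* Let $Q'_1,\dots,Q'_T$ be i.i.d. Bernoulli$(\eta_j)$ variables, independent of the play. Conditioning on the play and using Jensen's inequality,

$$\eta_j\mathbb EG_j\le\mathbb E\max_h\sum_{t\in S_j}Q'_tg_t(h(x_t))\le\mathbb E\max_h\sum_{t\in S_j}Q_tg_t(h(x_t))+\mathbb E\max_h\sum_{t\in S_j}(Q'_t-Q_t)g_t(h(x_t)).$$

By Lemmas 1 and 2, the first maximum on the right is at most $C_0\sqrt{dN_j}-\varepsilon_jN_j/5$. By (8), its expectation is at most $C_0\sqrt{dn_j}\,\rho_j-\varepsilon_jn_j\rho_{j+1}/5$.

For the second maximum, run another forecaster, in the analysis only. Give it $x_t$ and $(Q'_t-Q_t)g_t$ in those rounds $t\in S_j$ where $Q'_t\ne Q_t$. Let $N'$ count these rounds, and let $q'_t$ be its forecast for $x_t$. By Lemma 1, the second maximum is at most

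$$\sum_{t\in S_j}(Q'_t-Q_t)g_t(q'_t)+C_0\sqrt{dN'}.$$

The event $t\in S_j$, the function $g_t$ and the forecast $q'_t$ are all determined before $(Q_t,Q'_t)$ is drawn. The sum therefore has mean zero. Also, $N'$ vanishes outside $E_j$, and $\mathbb EN'\le2\eta_j\mathbb E|S_j|\le2n_j\rho_j$. By Cauchy–Schwarz, $\mathbb E\sqrt{N'}\le\rho_j\sqrt{2n_j}$.

Add the two bounds, use $1+\sqrt2<3$, divide by $\eta_j$, and apply (7). ∎

**Summing over phases.** Let $W$ be the total spending on sensors $2,\dots,K$. For each $j\le J$, phase $j$ contributes at most $c\eta_jT\rho_j=2^jB\rho_j$ to $\mathbb EW$. By Lemma 3 and the choice of $M$,

$$\mathbb E\Big[W+\sum_{j<J}G_j\Big]\le\kappa B\sum_{j<J}\big(2^j\rho_j-2^{j+1}\rho_{j+1}\big)+2^JB\rho_J\le\kappa B.\tag{9}$$

Thus the gain from each completed phase pays for the next.

Let $v_j(h)$ count the violations in $S_j$. Then $v_j(h)\le|S_j|$ and $\sum_jv_j(h)\le V_T(h)$. Phase $J$ has no conflicts, so (3) gives

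$$R_T(h)\le W+\sum_{j<J}G_j+\sum_{j<J}\varepsilon_jv_j(h)\le W+\sum_{j<J}G_j+\varepsilon V_T(h)+\sum_{j<J:\ \varepsilon_j>\varepsilon}\varepsilon_j|S_j|.$$

By (7) and (8), $\varepsilon_j\mathbb E|S_j|\le M2^jB$. Every index in the last sum satisfies $2^j<\min\{B/d,\ \varepsilon^{-1/2}\}$. Since $B^2/d=cT$, that sum has expectation at most $2M\min\{cT,B/\sqrt\varepsilon\}$. Together with (9) and $B\le\min\{cT,B/\sqrt\varepsilon\}$, this proves (5) with $C=\kappa+2M$.

**Spending.** We have $n_j\rho_{j+1}\le\mathbb EN_j\le\eta_jT\rho_j$, and so $\rho_{j+1}\le\rho_jT/(8^jMB)$. Let $j_0$ be the least $j\ge0$ with $8^j\ge T/B$. Then $\rho_{j+1}\le\rho_j/4$ for $j_0\le j<J$. Hence

$$\mathbb EW\le\sum_{j\le J}2^jB\rho_j\le3\cdot2^{j_0}B=O\big(B+(B^2T)^{1/3}\big).\qquad∎$$

**Changes for Remark 2.** Replace Lemma 1 by exponential weights on $H$, with the doubling trick. For arbitrary functions $g_i:H\to[-2,2]$ it gives the same inequality, with $g_i(q_i)$ replaced by the weighted mean of $g_i$. Let $w(y)$ be the weight of the hypotheses that label $x_t$ with $y$. Answer a maximizer of $w(y)+\frac{\varepsilon_j}5\mathbf 1\{y=\hat Y^1_t\}$, and use the new notion of violation in (3).

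Consider a conflict. If $\hat Y^K_t=\hat Y^1_t$, the mean of $g_t$ is $w(\hat Y^K_t)-w(A_t)\le-\varepsilon_j/5$. Otherwise $w(\hat Y^K_t)-w(A_t)\le\varepsilon_j/5$, which forces $w(\hat Y^K_t)\le3/5$. The mean is then at most $\varepsilon_j/5-2\varepsilon_j/5$. This replaces Lemma 2, and the rest of the proof is unchanged.

## B Proof of Proposition 1

By averaging, we may assume that the policy is deterministic. Sensors $2,\dots,K-1$ will copy sensor 1. Only acquiring sensor $K$ is then informative. We call this a *query*, and it costs $c$.

Both constructions descend a shattered tree, showing one node's context throughout each block of rounds. In any rounds left over at the end, all sensors are right, so the regret there is nonnegative.

**Step 1: no violations.** Use $d'=\min\{d,T\}$ blocks and set

$$m=T/d',\qquad\ell^*=\min\{m,\max\{1,\sqrt{cm}\}\},\qquad r^*=m/\ell^*.$$

Each block has $r=\lfloor r^*\rfloor$ consecutive cells of $\ell=\lfloor\ell^*\rfloor$ rounds. For each block, draw its label $b\in\{0,1\}$ and a cell $i$, uniformly and independently.

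- If $b=0$, all sensors output 0 throughout.
- If $b=1$, all sensors output 0 before cell $i$, only sensor $K$ outputs 1 in cell $i$, and all output 1 afterwards.

Dominance holds, and all draws can be made in advance.

Fix the earlier blocks and consider the run of this block in which every output is 0. Let $F$ count the answers equal to 1 in that run, and let $Z$ count the cells containing a query. If $b=0$, the block's regret is at least $F+cZ$.

If $b=1$, the policy follows the all-zero run before cell $i$. It also follows it during cell $i$, unless that run queries there. From cell $i$ onward sensor $K$ is right, so each of these rounds has nonnegative regret. The block's regret is therefore at least $-F+\ell\,\mathbf 1\{\text{cell }i\text{ has no query}\}$.

Averaging over $b$ and $i$, the block's expected regret is at least

$$\tfrac12\big(cZ+\ell(1-Z/r)\big)\ge\tfrac12\min\{cr,\ell\}\ge\tfrac14\min\{cr^*,\ell^*\}=\tfrac14\min\{m,cm,\sqrt{cm}\}.$$

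Summing over blocks gives $\frac14\min\{T,cT,\sqrt{cd'T}\}$. This equals $\frac14\min\{T,cT,B\}$, because $\sqrt c\,T\ge\min\{T,cT\}$.

**Step 2: at most $V$ violations.** We show that

$$\mathfrak R(T,V)\ge\tfrac1{80}\min\{T,cT,(cdTV)^{1/3}\}.\tag{10}$$

If $V\le B$ or $B\ge\min\{T,cT\}$, this follows from Step 1. Otherwise $d<T$, and we use $d$ blocks. Put $m=T/d$ and $v=\min\{V/d,(cm)^2\}$. Then $\sqrt{cm}\le v\le\min\{m,(cm)^2\}$, so the numbers

$$k^*=\big(v^2/(cm)\big)^{2/3},\qquad\ell^*=v/k^*,\qquad r^*=m/v$$

are all at least 1. They satisfy

$$k^*r^*\ell^*=m,\qquad ck^*r^*=\ell^*\sqrt{k^*}=(cmv)^{1/3}.$$

Let $k,\ell,r$ be their integer parts.

A block has $k$ groups, each with $r$ cells of $\ell$ rounds. Independently in each group, with probability $1/2$, one uniformly chosen cell is marked. Sensor 1 always outputs 0, and sensor $K$ outputs 1 exactly in the marked cells.

Let $N$ and $F$ count the ones output in the block by sensor $K$ and by the policy. After the block, the adversary sets its label to 1 if $N\ge F$ and to 0 otherwise. The block's regret is then at least $|N-F|$ plus the cost of its queries. It contains at most $N\le k\ell\le V/d$ violations.

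Call a group *unresolved* if at most half of its cells were queried and no mark was seen. Let $U$ count these groups. Given the policy's observations, the indicators $\xi_1,\dots,\xi_k$ of the marked groups are independent. This is because the prior is a product and the observations constrain each group separately. For an unresolved group, the conditional mean of $\xi_i$ lies in $[1/3,1/2]$.

Take a conditionally independent copy $\xi'$. Then $\mathbb E|\xi_i-\xi_i'|\ge4/9$ for each unresolved group. The observations determine $F$. Conditionally on them, the triangle, Khintchine and Cauchy–Schwarz inequalities give

$$\mathbb E|N-F|\ge\frac\ell2\,\mathbb E\Big|\sum_i(\xi_i-\xi'_i)\Big|\ge\frac{\ell}{2\sqrt2}\,\mathbb E\sqrt{\sum_i(\xi_i-\xi_i')^2}\ge\frac{\ell}{2\sqrt2}\cdot\frac49\sqrt U\ge\frac{\ell\sqrt U}7 .$$

With probability at least $1/2$, at least $k/2$ groups are unmarked. On that event, either the policy makes at least $kr/8$ queries, or fewer than $k/4$ groups have more than half of their cells queried. In the second case $U\ge k/4$. The block's expected regret is thus at least

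$$\tfrac12\min\{ckr/8,\ \ell\sqrt k/14\}\ge(cmv)^{1/3}/80.$$

Since $d(cmv)^{1/3}=\min\{(cdTV)^{1/3},cT\}$, this proves (10).

Finally, the minimum in (4) is at most the sum of the minima in Steps 1 and 2. It is therefore at most $84\,\mathfrak R(T,V)$. ∎

## C Proof of Proposition 3

Let $N=2^d$, and let $H$ be the $N$ coordinate functions on $\{0,1\}^N$. This class shatters $d$ points, so its Littlestone dimension is exactly $d$. Draw $h$ uniformly, and draw the contexts uniformly and independently. Put $\chi_t=2h(x_t)-1$ and

$$\alpha=\frac V{2T},\qquad\Delta=(B/V)^{2/3},\qquad n=\Big\lceil\frac d{8\alpha\Delta^2}\Big\rceil.$$

Call a round *active* if fewer than $n$ queries precede it. In an active round, sensors $1,\dots,K-1$ output 0, and sensor $K$ outputs 1 with probability $\alpha(1+\Delta\chi_t)$. In other rounds all sensors are right, so the regret there is nonnegative. For every $h$ we have $\mathbb EV_T(h)\le\alpha T\le V$.

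Consider an active round. Let $w_t$ be the posterior on $H$ given the policy's past observations, and let $\mu_t$ be the posterior mean of $\chi_t$ after $x_t$ is seen. Averaging over $x_t$ gives $\mathbb E|\mu_t|\le\|w_t\|_2$.

The excess mistake in this round is $(\hat Y^K_t-A_t)\chi_t$, and $\mathbb E[\hat Y^K_t\chi_t]=\alpha\Delta$. Given $x_t$, the mean of $A_t\chi_t$ is at most $|\mu_t|$ if there is no query. With a query, it is one of

$$0,\qquad\mu_t,\qquad\alpha(\mu_t+\Delta),\qquad\mu_t-\alpha(\mu_t+\Delta),$$

and so is at most $|\mu_t|+\alpha\Delta$. Writing $Q_t$ for the query indicator, we get

$$\mathbb ER_T\ge\mathbb E\sum_{t\text{ active}}\big(\alpha\Delta(1-Q_t)+cQ_t\big)-\mathbb E\sum_{t\text{ active}}\|w_t\|_2.$$

Either $n$ queries are made or all rounds are active. The first sum is therefore at least $\min\{cn,\alpha\Delta T,cT\}\ge\min\{cT,\frac14(cdTV)^{1/3}\}$.

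For the second sum, let $\mathbb E_0$ refer to the process in which sensor $K$ outputs independent Bernoulli$(\alpha)$ bits in active rounds. Let $L_i$ be the likelihood ratio, for coordinate $i$ against this process, of the observations before round $t$. Each query multiplies the conditional second moment of $L_i$ by $1+\alpha\Delta^2/(1-\alpha)\le e^{2\alpha\Delta^2}$. At most $n-1$ queries precede an active round, so $\mathbb E_0[\mathbf 1\{t\text{ active}\}L_i^2]\le e^{d/4}$. Hence

$$\mathbb E\big[\mathbf 1\{t\text{ active}\}\|w_t\|_2\big]=\frac1N\,\mathbb E_0\big[\mathbf 1\{t\text{ active}\}\|L\|_2\big]\le2^{-d/2}e^{d/8}\le e^{-d/5}\le\frac1T.$$

The claimed bound thus holds on average over $h$, and so for some $h$. ∎

## D Proof of Corollary 1

The first round costs at most 1. Divide the others into periods $(2^i,\min\{2^{i+1},T\}]$. At the start of period $i$, choose $H_i\subseteq H$ with one representative of each labeling of the first $2^i$ contexts. By Sauer's lemma, $\log_2|H_i|\le d(i+1)$. During the period, run the policy of Section 5.1 on $H_i$ with this dimension bound.

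Any member of $H$ that agrees with $h$ on $n$ i.i.d. points has expected disagreement probability $O(d\log(2n)/n)$ (Blumer et al., 1989). So the representative of $h$ differs from $h$ in $O(d(i+1))$ rounds of the period, in expectation. Apply Proposition 2 and Remark 1 to each period, and sum over $i$. ∎

## E Proofs of Theorem 2 and Corollary 2

**Theorem 2.** Let $\lambda=\varepsilon/20$ and $w_1=\pi$. In round $t$, answer a minimizer $A_t$ of

$$\Phi_t(a)=\int\Big(f(x_t,a)+\frac\varepsilon5\,\big|f(x_t,a)-f(x_t,\hat Y^1_t)\big|\Big)\,dw_t(f).$$

Define

$$u_t(f)=f(x_t,A_t)-f(x_t,\hat Y^K_t),\qquad g_t(f)=u_t(f)-\varepsilon\,\mathbf 1\{\hat Y^K_t\ne\hat Y^1_t\}\max\{-u_t(f),0\}.$$

Draw the audit indicator $Q_t\sim\text{Bernoulli}(\eta)$, and set $dw_{t+1}\propto e^{\lambda Q_tg_t}\,dw_t$.

Let $\bar u$, $\bar g$ and $m$ be the means of $u_t$, $g_t$ and $|u_t|$ under $w_t$. We claim that $\bar g\le-\varepsilon m/5$.

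If $\hat Y^K_t=\hat Y^1_t$, this is exactly the inequality $\Phi_t(A_t)\le\Phi_t(\hat Y^1_t)$. Otherwise, $\Phi_t(A_t)\le\Phi_t(\hat Y^K_t)$ and the triangle inequality give $\bar u\le\varepsilon m/5$. Therefore

$$\bar g=\Big(1+\frac\varepsilon2\Big)\bar u-\frac{\varepsilon m}2\le\frac{3\varepsilon m}{10}-\frac{\varepsilon m}2=-\frac{\varepsilon m}5.$$

We have $|\lambda g_t|\le1$ and $g_t^2\le4|u_t|$. Using $e^z\le1+z+z^2$ for $|z|\le1$,

$$\int e^{\lambda g_t}dw_t\le1-\lambda\varepsilon m/5+4\lambda^2m=1.$$

Multiplying over the audited rounds gives $\int\exp\big(\lambda\sum_tQ_tg_t(f)\big)\,d\pi(f)\le1$.

If $\|f-f^*\|_\infty\le1/T$, then $|g_t(f)-g_t(f^*)|\le4/T$. Restricting the integral to such $f$ yields

$$\sum_tQ_tg_t(f^*)\le d/\lambda+4\le24d/\varepsilon.$$

Each $g_t(f^*)$ is determined before $Q_t$ is drawn, so $\mathbb E\sum_tg_t(f^*)\le24d/(\varepsilon\eta)$. Since $\sum_tu_t(f^*)\le\sum_tg_t(f^*)+\varepsilon V_T$, we obtain (6).

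If $d<\varepsilon cT$, take $\eta=\sqrt{d/(\varepsilon cT)}$ and add the expected audit cost $c\eta T$. Otherwise always report sensor $K$, which has regret $cT\le\sqrt{cdT/\varepsilon}$. ∎

**Corollary 2.** Let $f_\theta$ equal $(1+z_t'\theta)/2$ at the answer $\hat Y^1_t$ and $(1-z_t'\theta)/2$ at the other answer. Let $\pi$ be uniform on the unit ball. The ball of radius $1/T$ about $(1-1/T)\theta^*$ has prior mass $T^{-p}$, and on it $\|f_\theta-f^*\|_\infty\le1/T$. The ordering of the error probabilities gives $V_T=0$. Theorem 2 with $\varepsilon=1$ and $d=\max\{1,p\ln T\}$ now gives the regret bound.

For the running time, $u_t$ is linear in $\theta$, so $g_t$ is concave. Thus $w_t$ has a concave, $T$-Lipschitz log-density on the unit ball. Such a density can be sampled to total variation error $\delta$ in time polynomial in $p$, $T$ and $1/\delta$ (Lovász & Vempala, 2006).

Averaging polynomially many samples gives an answer with $\Phi_t(A_t)\le\min_a\Phi_t(a)+\zeta_t$, where $\zeta_t\ge0$ and $\mathbb E\zeta_t\le1/T$. This adds at most $3\zeta_t/2$ to the bound on $\bar g$, and hence at most $3/2$ to (6). Sampling is needed only when $d<cT$, and then $\sqrt{cdT}\ge1$ absorbs this term. ∎
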